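\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The critical tail index for mixing processes]{The critical tail index for eigenvalues of sample covariance matrices of strongly mixing processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the rows of a $p\times n$ matrix $\bX$ be independent copies of a centered stationary process with unit variance, bounded spectral density and tail index $\alpha\in(2,4)$, whose sums of squares satisfy the usual large deviation condition. Let the strong mixing coefficients be $O(k^{-\theta})$, $\theta>0$, and let $p=\lceil n^\beta\rceil$ with $0<\beta<2/(\alpha-2)$. We show that the largest eigenvalues of $\bX\bX^\T$, centered by $n$, have the Poisson limit known from the iid case for all such processes and all such $\beta$ if and only if $\alpha<3+\theta$. For $\alpha\geq3+\theta$ we determine the exact interval of exponents $\beta$ for which the limit can fail. In the counterexample the absolute values of the entries are iid and any three entries are independent.
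\end{abstract}
\keywords{Random matrix, regular variation, largest eigenvalue, sample covariance matrix, strong mixing, pairwise independence}
\maketitle

\section{Introduction}

When principal component analysis is applied to $p$ time series observed at $n$ points in time, a large eigenvalue is usually taken as a sign that the series move together. To judge such a finding one has to know how large the eigenvalues become when the series are independent of each other. The standard model for this question is a $p\times n$ matrix $\bX$ whose rows are independent copies of a stationary process $(X_t)$, with $p$ growing like a power $n^\beta$.

For centered iid entries with regularly varying tails of index $\alpha<4$, the largest eigenvalues of $\bX\bX^\T$ converge, after normalization, to the points of a Poisson process. This was proved by Soshnikov \cite{So} and by Auffinger, Ben Arous and P\'ech\'e \cite{ABP} for proportional $p$ and $n$, and by Heiny and Mikosch \cite{HM17} for general $\beta$.

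Davis and Pfaffel \cite{DP}, building on \cite{DPS}, gave a version of this result which needs no model for the rows. If $\alpha<2$ and $p$ does not grow too fast, a large deviation estimate for $\sum_{t\leq n}X_t^2$ implies the Poisson limit. They obtain this estimate for a class of strongly mixing sequences and apply it to stochastic volatility and GARCH processes. Poisson or Poisson cluster limits for $2<\alpha<4$ are known, under various growth conditions, for linear processes \cite{DPS,DHMX}, for stochastic volatility models \cite{HM19} and for $m$-dependent fields \cite{BCHJ}. These results use either an underlying iid noise or a finite range of dependence, and in all of them the critical index is four. Tikhomirov \cite{Ti} allows arbitrary dependence within rows, but he assumes a moment of order greater than two for all one-dimensional projections, uniformly, and obtains norm bounds up to constant factors.

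We determine how far the model-free theorem of \cite{DP} extends into the range $2<\alpha<4$. We keep its large deviation condition, in centered form and at all polynomial growth rates. In addition we assume that $(X_t)$ has mean zero, variance one, a bounded spectral density, and strong mixing coefficients $O(k^{-\theta})$. The eigenvalues are centered by $n$, and we take $\beta<2/(\alpha-2)$. This range contains $(0,1]$, and beyond it the limit can fail even for iid entries. Under these assumptions the critical index is $3+\theta$.

In Section \ref{sec general} we prove the Poisson limit for all these $\beta$ if $\alpha<3+\theta$. For $\alpha\geq3+\theta$ we prove it unless
\begin{equation}\label{window}
\frac{4+2\theta-\alpha}{2(\alpha-2-\theta)}\leq\beta\leq\frac{\alpha-2}{2}.
\end{equation}
In particular, no mixing is needed for $\alpha<3$, and the rate $O(1/k)$ suffices for all $\alpha<4$. In Section \ref{sec signs} we construct, for each $\theta\in(0,1)$, a sequence of pairwise independent signs with mixing rate $O(k^{-\theta})$ whose independent copies nearly coincide over long stretches unusually often. In Section \ref{sec lower} we attach these signs to iid heavy-tailed variables and show that the limit can fail at every point of \eqref{window}. In the interior of this interval the centered eigenvalues are too large by a power of $n$, which we identify. The interval lies strictly between $0$ and $1$. Thus one and the same process can behave like an iid sequence when $p$ is small and when $p=n$, but not in between.

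The construction is in the tradition of the counterexamples to the central limit theorem of Herrndorf \cite{He}, Janson \cite{Ja}, Bradley \cite{Br}, and Bradley and Pruss \cite{BP}, the last of which also has independent absolute values. We borrow the classical pairwise independent sequence $U+kV$ modulo one, see \cite{Ja}. Those examples concern the partial sums of one sequence, whereas we need the inner product of two independent copies to have as heavy a tail as the mixing rate allows. The last step of our upper bound follows the decoupling argument of Vershynin \cite[Theorem 5.62]{Ve}. For regular variation and point processes we refer to \cite{Re}.

\section{Eigenvalues of sample covariance matrices of mixing processes}\label{sec general}

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, and suppose that for some $\alpha\in(2,4)$ and some sequence $(a_n)$,
\begin{equation}\label{regvar}
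nP(|X_0|>a_nx)\to x^{-\alpha},\qquad x>0.
\end{equation}
Then $a_n=n^{1/\alpha+o(1)}$. The strong mixing coefficient $r_k$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\sigma(X_t:t\leq0)$ and $G\in\sigma(X_t:t\geq k)$. We say that an integer sequence $p=p_n$ has \emph{growth exponent} $\beta$ if $p_n/n^\beta$ is slowly varying.

For $\theta\geq0$, let $\cC(\alpha,\theta)$ be the class of processes which satisfy \eqref{regvar} and the following conditions.
\begin{itemize}
\item[(C1)] $EX_0=0$, $EX_0^2=1$, and the spectral density is bounded. Thus there is a $\Lambda<\infty$ with $E(\sum v_tX_t)^2\leq\Lambda\sum v_t^2$ for all finite real sequences $(v_t)$.
\item[(C2)] $r_k=O(k^{-\theta})$.
\item[(C3)] There is a $b>0$ such that, for every sequence $p$ with a positive growth exponent,
\[
pP\Big(\sum_{t=1}^nX_t^2-n>a_{np}^2x\Big)\to bx^{-\alpha/2},\qquad x>0.
\]
\end{itemize}
Condition (C1) holds for every standardized uncorrelated sequence, and (C2) is void if $\theta=0$. Condition (C3) is the centered form of the hypothesis of \cite[Theorem 2.1]{DP}.

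The rows $R_1,\dots,R_p$ of $\bX$ are independent copies of $(X_1,\dots,X_n)$. We put $S=\bX\bX^\T$, and write $D$ for its diagonal part and $\lambda_{(1)}\geq\dots\geq\lambda_{(p)}$ for its eigenvalues. The Euclidean norm is $|\cdot|$ and the spectral norm is $\norm{\cdot}$. The limit in question is
\begin{equation}\label{poisson}
a_{np}^{-2}\big(\lambda_{(1)}-n,\dots,\lambda_{(k)}-n\big)\overset{D}{\longrightarrow}b^{2/\alpha}\big(\Gamma_1^{-2/\alpha},\dots,\Gamma_k^{-2/\alpha}\big)\quad\text{for every }k,
\end{equation}
where $\Gamma_1<\Gamma_2<\dots$ are the points of a unit rate Poisson process. Equivalently, the point process of the $a_{np}^{-2}(\lambda_{(i)}-n)$ converges on $(0,\infty]$ to the Poisson process with points $b^{2/\alpha}\Gamma_i^{-2/\alpha}$.

Two exponents compete:
\begin{equation}\label{exponents}
\gamma=\frac{2(1+\beta)}{\alpha},\qquad\rho_*=\min\Big\{1,\frac{1+2\beta}{2+\theta}\Big\}.
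\end{equation}
The first belongs to the diagonal of $S$, since $a_{np}^2=n^{\gamma+o(1)}$. The second will come from the off-diagonal entries. The inequality $\gamma\leq\rho_*$ says that
\[
\beta\leq(\alpha-2)/2\quad\text{and}\quad4+2\theta-\alpha\leq2\beta(\alpha-2-\theta).
\]
The second condition forces $\alpha>2+\theta$. Both can then be met if and only if $4+2\theta-\alpha\leq(\alpha-2)(\alpha-2-\theta)$, that is, $\alpha\geq3+\theta$. Let $\cI(\alpha,\theta)$ be the interval \eqref{window} if $\alpha\geq3+\theta$, and the empty set otherwise. Then
\begin{equation}\label{equiv}
\beta\in\cI(\alpha,\theta)\iff\gamma\leq\rho_*.
\end{equation}

\begin{theorem}\label{upper}
Let $\alpha\in(2,4)$, $\theta\geq0$ and $(X_t)\in\cC(\alpha,\theta)$. Suppose that $p$ has growth exponent $\beta\in(0,\frac{2}{\alpha-2})$. For every $\rho$ with $\rho\geq\gamma$ and $\rho>\rho_*$ there is an $\eta>0$ such that
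\begin{equation}\label{offdiag}
n^{-\rho+\eta}\norm{S-D}\overset{P}{\longrightarrow}0.
\end{equation}
If $\beta\notin\cI(\alpha,\theta)$, then $a_{np}^{-2}\norm{S-D}\to0$ in probability and \eqref{poisson} holds.
\end{theorem}

The proof uses two tools. The first is the matrix Chernoff inequality. Let $Q_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\norm{Q_i}\leq t$ and $\norm{\sum EQ_i}\leq\mu$. Then, for $z>0$,
\begin{equation}\label{chernoff}
P\Big(\Big\|\sum Q_i\Big\|\geq2\mu+tz\Big)\leq de^{-z},\qquad E\Big\|\sum Q_i\Big\|\leq2\mu+t(1+\log d).
\end{equation}
The first bound follows from \cite[Theorem 1.1]{Tr} and the inequality $x-1-x\log x\leq2-x$. The second follows by integration.

The other tool concerns rare events which depend on a mixing sequence and on an independent random element. The direct bound for their intersection has an error of the order of the mixing coefficient. The next lemma gains, in addition, almost the probability of a single event.

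\begin{lemma}\label{product}
Let $K\geq2$, $r\in[0,1]$ and $\phi\in(0,1]$. Let $\xi=(\xi_1,\dots,\xi_K)$ be independent of $\zeta$, and assume that $|P(F\cap G)-P(F)P(G)|\leq r$ whenever $F\in\sigma(\xi_1,\dots,\xi_{k-1})$ and $G\in\sigma(\xi_k)$. Let $A_k=\{(\xi_k,\zeta)\in B_k\}$ be events with $P(A_k\mid\xi)\leq\phi$ and $P(A_k\mid\zeta)\leq\phi$ almost surely. Then
\[
P(A_1\cap\dots\cap A_K)\leq4K\big(\phi^K+\phi\,r^{1-1/K}\big).
\]
\end{lemma}

\begin{proof}
Let $N\geq1$ be an integer with $N\phi\leq1$. Take independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$, independent of $\xi$, and put $\tilde A_k=\bigcup_{l\leq N}\{(\xi_k,\zeta_l)\in B_k\}$. Given the $\zeta_l$, this event depends only on $\xi_k$ and has probability at most $N\phi$. Hence
\[
P\Big(\bigcap_k\tilde A_k\Big)\leq(N\phi)^K+(K-1)r.
\]
On the other hand, $f=P(\bigcap_kA_k\mid\xi)$ is at most $\phi\leq1/N$, so that
\[
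P\Big(\bigcap_k\tilde A_k\Bigm|\xi\Big)\geq1-(1-f)^N\geq Nf/2.
\]
Therefore $Ef\leq2((N\phi)^K+(K-1)r)/N$. If $\phi>r^{1/K}$, take $N=1$. Otherwise take $N=\lfloor r^{1/K}/\phi\rfloor\geq r^{1/K}/(2\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The restriction on $\beta$ means that $\beta<\gamma$, and $\alpha<4$ means that $1+\beta<2\gamma$. Hence, for small $\delta>0$,
\begin{equation}\label{delta1}
\beta+8\delta<\rho,\qquad1+\beta+10\delta<2\rho.
\end{equation}
If $\rho>1$, we also require $\rho-4\delta>1$, and we put $q=n$. If $\rho\leq1$, then $(2+\theta)\rho>1+2\beta$. In this case we first choose a large integer $K$ and then $\delta$ so small that, besides \eqref{delta1},
\begin{equation}\label{delta2}
\begin{aligned}
K(2\rho-1-\beta-10\delta)&>1+\beta,\\
2\rho+\theta(1-1/K)(\rho-4\delta)&>1+2\beta+(K+9)\delta,
\end{aligned}
\end{equation}
and we put $q=\lceil n^{\rho-4\delta}\rceil$. Below, $n$ is large and constants $C$ do not depend on $n$. ``With high probability'' means with probability tending to one.

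Cut $\{1,\dots,n\}$ into consecutive intervals of length $q$, the last one possibly shorter. We call them the intervals of level $0$. There are at most $2n/q$ of them. For any interval $I$, let $R_{iI}$ and $\bX_I$ be the restrictions of $R_i$ and $\bX$ to the columns in $I$, and define
\[
y_i(I)=\Big(\sum_{j\neq i}\langle R_{iI},R_{jI}\rangle^2\Big)^{1/2}.
\]
By the triangle inequality, $y_i$ is subadditive over disjoint intervals. We first bound $\Delta=\max_iy_i(\{1,\dots,n\})$, the largest norm of a row of $S-D$.

\smallskip
\emph{Step 1: sums of squares.} Let $s>1$ and $0<\beta'<s\alpha/2-1$. With $p'=\lceil q^{\beta'}\rceil$ we have $q+a_{qp'}^2\leq q^s$ for large $q$. So (C3), applied with sample size $q$, gives $P(\sum_{t\leq q}X_t^2>q^s)=O(q^{-\beta'})$. It follows that, for fixed $s>\rho-4\delta$,
\[
P\Big(\sum_{t\leq q}X_t^2>n^s\Big)\leq q\,n^{-s\alpha/2+o(1)}.
\]
Thus the expected number of pairs $(i,I)$, with $I$ of level $0$ and $|R_{iI}|^2>n^s$, is at most $n^{(\gamma-s)\alpha/2+o(1)}$. Put $\tau=n^{\rho+\delta}$ and $u=n^{\rho-3\delta}$. Since $\rho\geq\gamma$, the event
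\[
\Omega_n=\{|R_{iI}|^2\leq\tau\text{ for all }i\text{ and all }I\text{ of level }0\}
\]
has high probability. The expected number of pairs with $|R_{iI}|^2>u$ is at most $n^{6\delta}$.

\smallskip
\emph{Step 2: intervals of level $0$.} By (C1), $E(y_i(I)^2\mid R_i)\leq\Lambda p|R_{iI}|^2$. Therefore, by \eqref{delta1},
\[
E\sum_{i,I}y_i(I)^2\1_{\{u<|R_{iI}|^2\leq\tau\}}\leq\Lambda p\tau n^{6\delta}=o(n^{2\rho-\delta}).
\]
For the pairs with $|R_{iI}|^2\leq u$, apply \eqref{chernoff} with $z=3\log n$ to the matrices $R_{jI}R_{jI}^\T\1_{\{|R_{jI}|^2\leq\tau\}}$, $j\leq p$. A union bound over $I$ shows that, with high probability, $\norm{\bX_I}^2\leq2\Lambda p+3\tau\log n\leq4\tau\log n$ for all $I$ of level $0$. Then these pairs satisfy $y_i(I)^2\leq\norm{\bX_I}^2u\leq4n^{2\rho-2\delta}\log n$. Together, the two estimates show that with high probability
\begin{equation}\label{level0}
y_i(I)\leq n^{\rho-\delta/2}\quad\text{for all $i$ and all $I$ of level }0.
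\end{equation}

\smallskip
\emph{Step 3: longer intervals.} We claim that with high probability
\begin{equation}\label{Delta}
\Delta\leq y:=Cn^{\rho-\delta/2}.
\end{equation}
For $\rho>1$ this is \eqref{level0}, so let $\rho\leq1$. Put $m=\lceil n^\delta\rceil$. Define the intervals of level $h$ like those of level $0$, with $qm^h$ in place of $q$. An interval of level $h+1$ is a union of at most $m$ intervals of level $h$, which we call its children. The first $H$ with $qm^H\geq n$ is at most $\lceil1/\delta\rceil$.

Fix $h<H$ and put $\ell=qm^h<n$ and $x=n^{\rho-2\delta}$. On $\Omega_n$ we have $|R_{jI}|^2\leq\tau\ell/q\leq\ell n^{5\delta}$ for all $j$ and all $I$ of level $h$. Fix a row $i$ and pairwise non-adjacent intervals $I_1,\dots,I_K$ of level $h$, in increasing order. We apply Lemma \ref{product} with $\xi_k=R_{iI_k}$, $\zeta=(R_j)_{j\neq i}$ and
\[
A_k=\Big\{y_i(I_k)>x,\ \max_{j\leq p}|R_{jI_k}|^2\leq\ell n^{5\delta}\Big\}.
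\]
The gaps between the intervals have length at least $q$, so we may take $r=r_q$. By (C1),
\[
E(y_i(I_k)^2\mid\xi)\leq\Lambda p|R_{iI_k}|^2,\qquad E(y_i(I_k)^2\mid\zeta)\leq\Lambda\sum_{j\neq i}|R_{jI_k}|^2.
\]
By Markov's inequality we may therefore take $\phi=\Lambda p\ell n^{9\delta-2\rho}$, which tends to zero by \eqref{delta1}.

Now sum the bound of the lemma over the $p$ rows, over the at most $2n/\ell$ intervals of level $h+1$, and over the at most $m^K$ choices of $K$ pairwise non-adjacent children. The total is at most
\begin{multline*}
C\,\frac{pn}{\ell}\,n^{K\delta}\big(\phi^K+\phi\,r_q^{1-1/K}\big)
\leq n^{1+\beta-K(2\rho-1-\beta-10\delta)+o(1)}\\
+n^{1+2\beta+(K+9)\delta-2\rho-\theta(1-1/K)(\rho-4\delta)+o(1)},
\end{multline*}
and this tends to zero by \eqref{delta2}. Among any $2K-1$ children there are $K$ pairwise non-adjacent ones. So with high probability, for all $i$ and all $h<H$, each interval of level $h+1$ has fewer than $2K$ children $I$ with $y_i(I)>x$. Let $\Delta_h$ be the maximum of $y_i(I)$ over all $i$ and all $I$ of level $h$. Subadditivity gives
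\[
\Delta_{h+1}\leq2K\Delta_h+mx\leq2K\Delta_h+2n^{\rho-\delta}.
\]
Since $H$ is bounded and $\Delta=\Delta_H$, \eqref{Delta} follows from \eqref{level0}.

\smallskip
\emph{Step 4: the spectral norm.} On $\Omega_n$ we have $|R_i|^2\leq T:=2\tau n/q$ for all $i$, and $T\leq2\max\{n^{\rho+\delta},n^{1+5\delta}\}$. Let $Y_i=R_i\1_{\{|R_i|^2\leq T\}}$. For $J\subseteq\{1,\dots,p\}$, let $\Pi_J$ be the coordinate projection, let $\bY^J$ be the matrix with rows $Y_j$, $j\notin J$, and put $v_i^J=\bY^JY_i$ for $i\in J$. The identity $S-D=4\cdot2^{-p}\sum_J\Pi_JS\Pi_{J^c}$ and convexity show that, on $\Omega_n\cap\{\Delta\leq y\}$,
\begin{equation}\label{decouple}
\norm{S-D}^2\leq16\cdot2^{-p}\sum_J\Big\|\sum_{i\in J}v_i^J(v_i^J)^\T\1_{\{|v_i^J|\leq y\}}\Big\|.
\end{equation}
Given $\bY^J$, the inner summands are independent, and each has an expectation of norm at most $\Lambda\|\bY^J\|^2$. We apply \eqref{chernoff} to them, and then to $\|\bY^J\|^2=\|\sum_{j\notin J}Y_jY_j^\T\|$. The expectation of the right side of \eqref{decouple} is thus at most
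\[
32\Lambda p\big(2\Lambda p+T(1+\log n)\big)+16y^2(1+\log p)\leq Cn^{2\rho-\delta}\log n,
\]
where we used \eqref{delta1}. This proves \eqref{offdiag} with $\eta=\delta/4$.

\smallskip
If $\beta\notin\cI(\alpha,\theta)$, then \eqref{equiv} allows the choice $\rho=\gamma$, and so $a_{np}^{-2}\norm{S-D}\to0$ in probability. The diagonal entries of $S$ are iid. By (C3) and \cite[Proposition 3.21]{Re}, their order statistics satisfy \eqref{poisson}. By Weyl's inequality they differ from the ordered eigenvalues by at most $\norm{S-D}$.
\end{proof}

\begin{remark}
For $\alpha<2$ there is no exceptional interval, and the growth restriction in \cite[Theorem 2.1]{DP} can be dropped. To see this, assume only \eqref{regvar} with $\alpha<2$, and write $\bX=\bX'+\bX''$, where $\bX'$ contains the entries of modulus greater than $\delta a_{np}$. Some column of $\bX'$ has two non-zero entries with probability $O(1/n)$. Otherwise $\bX'(\bX')^\T$ is diagonal, and in the Frobenius norm $\norm{S-D}_F\leq2\norm{\bX}_F\norm{\bX''}_F$. Karamata's theorem gives $\norm{\bX}_F=O_P(a_{np})$ and $a_{np}^{-2}E\norm{\bX''}_F^2\to\frac{\alpha}{2-\alpha}\delta^{2-\alpha}$. Letting $\delta\to0$ we obtain $a_{np}^{-2}\norm{S-D}\to0$ in probability.
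\end{remark}

\section{Pairwise independent sign processes}\label{sec signs}

In this section we fix $\theta\in(0,1)$ and build a stationary sequence $(W_t)$ of signs by concatenating independent random words. Words of length $L$ will fill a fraction of time of order $L^{-\theta}$, which matches the mixing rate. Each of them repeats a fixed pattern of length about $L^\theta$ with varying signs, so that two such words nearly agree with probability at least of order $L^{\theta-1}$. The patterns create correlations. We take them from the Haar basis, which makes the correlations from different scales cancel exactly.

Let $g$ be the function on the circle $\mathbb R/\mathbb Z$ which equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. For $j\geq0$ put
\[
M_j=\lceil2^{j(1/\theta-1)}\rceil,\qquad L_j=2^jM_j.
\]
Then $L_0=1$ and $2^{j/\theta}\leq L_j\leq2\cdot2^{j/\theta}$. A \emph{word of type $j$} is the random vector of length $L_j$ given by
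\begin{equation}\label{word}
w(k2^j+v)=g(U+kV)\,g(v2^{-j}),\qquad0\leq k<M_j,\quad0\leq v<2^j,
\end{equation}
where $U$ and $V$ are independent and uniform on the circle. The $2^j$ positions with the same $k$ form a \emph{cell}. Replacing $U$ by $U+1/2$ shows that $w$ and $-w$ have the same law.

Let $\nu_j=2^{-j-1}/L_j$ and $\mu=1/\sum_j\nu_j$. Since $\nu_0=1/2$, we have $\mu<2$. Consider the stationary renewal process on $\mathbb Z$ whose spacings equal $L_j$ with probability $\mu\nu_j$. The mean spacing is $\mu$. At each renewal which is followed by a spacing $L_j$ we start a word of type $j$, with an independent pair $(U,V)$ for each word. This defines a strictly stationary sequence $(W_t)$. A word of type $j$ starts at a given time with probability $\nu_j$, and covers a given time with probability $2^{-j-1}$.

\begin{theorem}\label{signs}
The sequence $(W_t)$ has the following properties.
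\begin{enumerate}
\item[(i)] Each $W_t$ is uniform on $\{-1,1\}$, and any three of the $W_t$ are independent.
\item[(ii)] The total variation distance between the joint law of $(W_t)_{t\leq0}$ and $(W_t)_{t\geq k}$ and the product of their laws is $O(k^{-\theta})$. In particular, $r_k=O(k^{-\theta})$.
\item[(iii)] Let $(W_t')$ be an independent copy. There is a $c>0$ such that, whenever $L=L_j$ with $j\geq1$ and $2L\leq n\leq L^2$,
\[
P\Big(\Big|\sum_{t=1}^nW_tW_t'\Big|\geq L/2\Big)\geq c\,nL^{-2-\theta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By symmetry, a product of an odd number of the $W_t$ has mean zero. Since the variables are signs, it remains to show that $EW_0W_h=0$ for $h\geq1$. For $k\neq l$, the variables $U+kV$ and $U+lV$ are independent and uniform on the circle. Given the renewal process, values in different cells are therefore uncorrelated.

Cells of type $0$ contain only one position. A cell of type $j\geq1$ contains $(2^j-h)_+$ pairs of positions at distance $h$. The product of the two values is $1$ for the $2(2^{j-1}-h)_+$ pairs which lie within one half of the cell, and $-1$ for the others. A cell of type $j$ starts at a given time with probability $\nu_jM_j=4^{-j}/2$. Hence
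\[
EW_0W_h=\frac12\sum_{j\geq1}\Big(4^{-(j-1)}(2^{j-1}-h)_+-4^{-j}(2^j-h)_+\Big)=\frac12(1-h)_+=0.
\]

(ii) We use the usual coupling of renewal processes. Let $\sigma\geq1$ be the first time at which words start in both $W$ and $W'$. The sequence which follows $W$ before time $\sigma$ and $W'$ from then on has the law of $W$. Its past is $(W_t)_{t\leq0}$, and on $\{\sigma\leq k\}$ its future from time $k$ is $(W'_t)_{t\geq k}$. These two sequences are independent, so the distance in question is at most $P(\sigma>k)$.

If both $W$ and $W'$ have more than $k/2$ renewals in $\{1,\dots,k\}$, then $\sigma\leq k$. Let $T_0\geq1$ be the first positive renewal time of $W$, and let $T_1,T_2,\dots$ be the subsequent spacings. With $c_0=(2-\mu)/4>0$ we get
\[
P(\sigma>k)\leq2P\Big(T_0+\sum_{1\leq i\leq k/2}T_i>k\Big)\leq2P(T_0>c_0k)+2P\Big(\sum_{1\leq i\leq k/2}(T_i-\mu)>c_0k\Big).
\]
Since $T_0$ is at most the length of the word covering time $0$,
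\[
P(T_0>c_0k)\leq\sum_{j:L_j>c_0k}2^{-j-1}=O(k^{-\theta}).
\]
Moreover $P(T_1>x)=O(x^{-1-\theta})$ and $\theta<1$. By truncation at $k$ and Chebyshev's inequality, the remaining probability is at most
\[
kP(T_1>k)+\frac{kE\big(T_1^2\1_{\{T_1\leq k\}}\big)}{(c_0k)^2}=O(k^{-\theta}).
\]

(iii) Write $M=M_j$ and $\kappa=1/100$. Call $d=k_02^j+v_0$ an \emph{admissible shift} if $k_0,v_0$ are integers with $0\leq k_0\leq\kappa M$ and $0\leq v_0\leq\kappa2^j$. There are at least $\kappa^2L$ admissible shifts, and none exceeds $L/50$. We say that two words $w,w'$ of type $j$ \emph{match at shift $d$} if $w(t+d)=w'(t)$ for at least $3L/4$ values of $t\in\{0,\dots,L-d-1\}$.

We first show that independent words match at a given admissible shift with probability at least $2\kappa^2/M$. Let $(U,V)$ and $(U',V')$ be their parameters. Let $F$ be the event that $U'$ is within distance $\kappa$ of $U+k_0V$ and $V'$ is within distance $\kappa/M$ of $V$. It has probability $4\kappa^2/M$ and is independent of $(U,V)$. Call $k\in\{0,\dots,M-k_0-1\}$ bad if $U+(k+k_0)V$ is within distance $2\kappa$ of $\{0,1/2\}$. Each $k$ is bad with probability $8\kappa$. So, with probability at least $1/2$ and independently of $F$, at most $16\kappa M$ indices are bad.

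On $F$, every other index satisfies $g(U'+kV')=g(U+(k+k_0)V)$. For such $k$ we have $w(t+d)=w'(t)$ at $t=k2^j+v$ whenever $v$ and $v+v_0$ lie in the same half of $\{0,\dots,2^j-1\}$. This is the case for $2^j-2v_0$ values of $v$. Hence, with probability at least $2\kappa^2/M$, there are at least $(1-17\kappa)(1-2\kappa)L>3L/4$ agreements.

Now let $N$ count the pairs $(s,d)$, with $1\leq s\leq n/4$ and $d$ admissible, such that $W$ starts a word of type $j$ at time $s$, $W'$ starts a word of type $j$ at time $s+d$, and these words match at shift $d$. All these words lie within $\{1,\dots,n\}$. Since $L/M=2^j\leq L^\theta$,
\[
EN\geq\lfloor n/4\rfloor\,\kappa^2L\,\nu_j^2\,\frac{2\kappa^2}{M}\geq c_1\,\frac{n}{2^jL^2}\geq c_1nL^{-2-\theta}
\]
with an absolute constant $c_1>0$.

Within one sequence, words of type $j$ start at least $L$ apart. Two different pairs counted by $N$ therefore involve four different words, which are independent given the renewal processes. By the renewal property, words of type $j$ start at two given distinct times with probability at most $\nu_j\cdot\mu\nu_j\leq2\nu_j^2$. Thus $EN(N-1)\leq4(EN)^2$. As $nL^{-2-\theta}\leq1$, the Cauchy--Schwarz inequality yields
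\[
P(N\geq1)\geq\frac{EN}{1+4EN}\geq\frac{c_1}{1+4c_1}\,nL^{-2-\theta}.
\]

Finally, split $\sum_{t\leq n}W_tW'_t$ into the contributions of the words of $W$. If $N\geq1$, one contribution is at least $3L/4-L/4=L/2$. Given $W'$ and the renewal process of $W$, the contributions are independent and symmetric. By L\'evy's inequality for the largest summand, the probability in (iii) is at least $P(N\geq1)/2$.
\end{proof}

\section{The largest eigenvalues in the case $\alpha\geq3+\theta$}\label{sec lower}

We now give the signs of Section \ref{sec signs} independent heavy-tailed moduli. The diagonal of $S$ then has exactly the same law as for iid entries. However, Theorem \ref{signs}(iii) produces pairs of rows with an inner product of order $L$, as long as $L$ is small compared with
\[
u_n=\min\big\{n,(np^2)^{1/(2+\theta)}\big\}=n^{\rho_*+o(1)}.
\]

\begin{theorem}\label{lower}
Let $\theta\in(0,1)$ and $\alpha\in[3+\theta,4)$. Let $(Z_t)$ be any iid sequence of non-negative random variables which is independent of $(W_t)$ and satisfies \eqref{regvar} and $EZ_0^2=1$. Then $X_t=W_tZ_t$ belongs to $\cC(\alpha,\theta)$ with $b=1$, and any three of the $X_t$ are independent.

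Suppose that $p$ has growth exponent $\beta\in\cI(\alpha,\theta)$, and fix $k\geq1$. Then
\begin{equation}\label{lowerbound}
P(\lambda_{(k)}-n>x_n)\to1\quad\text{for every sequence }x_n=o(u_n),
\end{equation}
and for every $\eta>0$,
\begin{equation}\label{order}
P\big(n^{\rho_*-\eta}<\lambda_{(k)}-n<n^{\rho_*+\eta}\big)\to1.
\end{equation}
If $\beta$ is an interior point of $\cI(\alpha,\theta)$, then $a_{np}^{-2}(\lambda_{(k)}-n)\to\infty$ in probability.
\end{theorem}

\begin{proof}
Independence of triples, (C1) and (C2) follow from Theorem \ref{signs}(i) and (ii), because $(Z_t)$ is iid and independent of $(W_t)$. The variables $X_t^2=Z_t^2$ are iid with tail index $\alpha/2\in(1,2)$. For such variables it is classical that
\[
P\Big(\sum_{t=1}^nZ_t^2-n>y_n\Big)\sim nP(Z_0^2>y_n)
\]
whenever $y_n\geq n^{2/\alpha+\eta}$ for some $\eta>0$; see \cite{DDS} or \cite[Appendix A]{HM17}. The choice $y_n=a_{np}^2x$ gives (C3) with $b=1$.

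To prove \eqref{lowerbound} we may assume that $x_n\geq u_n/\log n$. Put $z=(EZ_0)^2>0$, and let $L$ be the smallest $L_j$ with $L_j\geq4x_n/z$. The ratios $L_{j+1}/L_j$ are bounded, so $L=o(u_n)$ and $L=n^{\rho_*+o(1)}$. By \eqref{equiv}, $\rho_*\geq\gamma>\max\{(1+\beta)/2,\,2/\alpha\}$. Consequently
\begin{equation}\label{scales}
L=o(n),\qquad np^2L^{-2-\theta}\to\infty,\qquad np=o(L^2),\qquad a_n^2=o(L).
\end{equation}

Let $w_i\in\{-1,1\}^n$ be the copy of $(W_1,\dots,W_n)$ used in row $i$. Call two rows $i\neq i'$ \emph{linked} if $|\langle w_i,w_{i'}\rangle|\geq L/2$. Form $k$ disjoint groups of $\lfloor p/k\rfloor$ rows, and let $N$ be the number of linked pairs in one group. By Theorem \ref{signs}(iii) and \eqref{scales}, $EN\to\infty$. The signs are uncorrelated, so
\begin{equation}\label{iso}
E\langle v,w_i\rangle^2=n\quad\text{for every }v\in\{-1,1\}^n.
\end{equation}
Given $w_i$ and $w_{i'}$, a third row is therefore linked to row $i$ with probability at most $4n/L^2$. Since disjoint pairs are independent,
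\[
\operatorname{Var}N\leq EN\,\big(1+8np/L^2\big)=o\big((EN)^2\big).
\]
Thus, with high probability, every group contains a linked pair. From each group we select the lexicographically first linked pair, or the first two rows if there is none.

Let $i$ and $i'$ be selected from different groups, and let $G$ be the group of $i'$. Then $w_i$ is independent of the rows in $G$, and \eqref{iso} gives
\[
E\langle w_i,w_{i'}\rangle^2\leq\sum_{l\in G}E\langle w_i,w_l\rangle^2\leq np=o(L^2).
\]
The selection depends only on the signs. Given the signs, the moduli in the selected rows are therefore still iid. For selected rows $i\neq i'$, the entry $S_{ii'}$ has conditional mean $z\langle w_i,w_{i'}\rangle$ and conditional variance at most $n$. By the stable limit theorem, $S_{ii}-n=O_P(a_n^2)=o_P(L)$ for each selected row.

It follows that the $2k\times2k$ principal submatrix of $S-nI_p$ on the selected rows is within $o_P(L)$ of a block diagonal matrix with blocks
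\[
\begin{pmatrix}0&s_l\\s_l&0\end{pmatrix},\qquad l=1,\dots,k,
\]
where, with high probability, $|s_l|\geq zL/2$ for all $l$. That matrix has the eigenvalues $\pm|s_l|$. By Weyl's inequality and Cauchy's interlacing theorem, $\lambda_{(k)}-n>zL/4\geq x_n$ with high probability. This proves \eqref{lowerbound} and the lower bound in \eqref{order}.

For the upper bound we use $\lambda_{(1)}-n\leq\max_i(S_{ii}-n)+\norm{S-D}$. The first term is $O_P(a_{np}^2)$ by (C3), and $\gamma\leq\rho_*$. The second is $o_P(n^{\rho_*+\eta})$ by Theorem \ref{upper}, which applies because $\beta<1$. The last assertion holds since $\gamma<\rho_*$ in the interior of $\cI(\alpha,\theta)$.
\end{proof}

Together, the two theorems settle every growth exponent, including the boundary cases.

\begin{corollary}\label{main}
Let $\alpha\in(2,4)$, $\theta>0$, $\beta>0$ and $p=\lceil n^\beta\rceil$. Then \eqref{poisson} holds for every process in $\cC(\alpha,\theta)$ if and only if
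\[
\beta<\frac{2}{\alpha-2}\quad\text{and}\quad\beta\notin\cI(\alpha,\theta).
\]
In particular, it holds for every process in $\cC(\alpha,\theta)$ and every $\beta\in(0,\frac{2}{\alpha-2})$ if and only if $\alpha<3+\theta$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{upper}. For necessity, choose $Z_0\geq0$ with $EZ_0^2=1$ and $P(Z_0>x)\sim cx^{-\alpha}/\log x$ for some $c>0$. Then $a_{np}^2=o(n^\gamma)$.

If $\beta\in\cI(\alpha,\theta)$, then $\theta<1$ and $u_n\geq n^{\rho_*}\geq n^\gamma$. So \eqref{lowerbound} shows that $a_{np}^{-2}(\lambda_{(1)}-n)\to\infty$ in probability for $X_t=W_tZ_t$.

If $\beta\geq2/(\alpha-2)$, then $\beta>1$ and $\beta\geq\gamma$, so that $n+a_{np}^2=o(p)$. Take iid symmetric entries with $|X_0|$ distributed like $Z_0$. Since $S$ has rank at most $n$, the law of large numbers gives $\lambda_{(1)}\geq\operatorname{tr}(S)/n=p(1+o_P(1))$. Again \eqref{poisson} fails.
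\end{proof}

\begin{remark}
\begin{enumerate}
\item Take, for instance, $\alpha=3.8$ and $\theta=1/2$. The process of Theorem \ref{lower} satisfies \eqref{poisson} for $0<\beta<6/13$ and for $9/10<\beta<10/9$. For $6/13<\beta<9/10$, its largest eigenvalues, normalized as in \eqref{poisson}, tend to infinity.
\item For every $\alpha\in(3,4)$, Theorem \ref{lower} with $0<\theta<\alpha-3$ gives an absolutely regular counterexample. If its signs are replaced by iid signs, \eqref{poisson} holds throughout $\cI(\alpha,\theta)$ by \cite{HM17}. This replacement changes neither the law of the sequence $(|X_t|)$ nor the three-dimensional marginals. The conditions on large deviations, on clusters of extremes and on the extremal index in \cite{DP} involve only $(|X_t|)$. Hence no condition of this kind which admits iid sequences can remove the exceptional interval.
\end{enumerate}
\end{remark}

\end{document}
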